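# The Shift Can Be Harder than the Shape: Two-Step Frontier Estimation under Shape Constraints Alone

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two-step frontier estimators fit the conditional mean of output and divide it by an estimate of the mean efficiency, which is assumed not to depend on the inputs. We ask how accurately this scalar can be estimated when a bounded frontier is only known to be concave, S-shaped, additive increasing or increasing. The inputs have a density bounded above and below on a cube. If nearly efficient firms are only known to exist somewhere, the scalar is polynomially harder to estimate than the entire regression function in $L_1$, and it determines the minimax rate for the frontier. For example, suppose that for every $t$ a fraction at least of order $t^2$ of firms is within $t$ of full efficiency. Up to logarithms, the additive rate is then $n^{-1/5}$ rather than $n^{-1/3}$, and the S-shaped rate is $n^{-2/9}$ rather than $n^{-2/5}$. We find the minimax exponents for all four classes under a two-parameter family of tail conditions, and attain them with one bandwidth-free procedure. Outside two specified cases we also determine the power of the logarithm.

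Keywords: *concavity, mean efficiency, minimax rate, moment matching, monotonicity, S-shape.*

## 1. INTRODUCTION

A production frontier $\rho(\mathbf x)$ is the largest output obtainable from inputs $\mathbf x\in\mathbb R_+^p$. In the deterministic frontier model one observes independent copies of $(\mathbf X,Y)$ with $Y=\rho(\mathbf X)R$, where the efficiency $R\in[0,1]$ is unobserved. If $E(R\mid\mathbf X)$ is a constant $\mu$, the regression function is $m=\mu\rho$. One can then estimate the *shape* $m$ by regression and *shift* it into place with an estimate of $\mu$.

Building on Martins-Filho and Yao (2007), Chen, Torrent and Ziegelmann (2023) develop this idea into a procedure called NP2S, in which $m$ may be fitted by concave, S-shaped or additive isotone least squares. Related procedures are due to Kuosmanen and Johnson (2010), Wang et al. (2020) and Fang et al. (2022). In the theory of NP2S the error of the shift is negligible. Two features of that theory motivate our question.

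(i) Although the fit of $m$ uses only its shape, the analysis of the shift uses a smooth pilot estimator and more than two derivatives of $\rho$.

(ii) Nearly efficient firms are assumed to occur at every input level. As Chen et al. point out, however, their proofs use only $1-\max_iR_i=O_p(n^{-1/2})$. This is a real advantage over envelopment methods, since efficient firms in one region locate the frontier everywhere.

Is the shift still negligible when the shape constraint is all that one knows? We show that the answer depends on the distinction in (ii). Under the conditional assumption of Chen et al., the regression rates survive up to logarithms without any smoothness. Under the marginal condition $P(R\ge1-t)\ge c_0t^2$, with $c_0$ small, they do not. With the boundedness assumptions of Section 3.1, the rates are as follows, up to logarithms.

| Frontier class | Rate attained for $m$ in $L_1$ | Minimax rate for $\mu$, and for $\rho$ in $L_1$ |
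|---|---|---|
| Concave, $p=1$ | $n^{-2/5}$ | $n^{-1/3}$ |
| Concave, $p\ge2$ | $n^{-2/(p+4)}$ | $n^{-2/(p+6)}$ |
| S-shaped, $p=1$ | $n^{-2/5}$ | $n^{-2/9}$ |
| Additive increasing | $n^{-1/3}$ | $n^{-1/5}$ |
| Increasing | $n^{-1/(p+2)}$ | $n^{-1/(3p+2)}$ |

A shape constraint leaves a small set of inputs on which $m$ is poorly determined, and the efficient firms may operate exactly there. We bound the size of this set and show that the resulting exponents cannot be improved. In particular, S-shaped frontiers are strictly harder than univariate concave ones, although their NP2S limit theorems have the same form.

Earlier optimality results concern different models. Korostelev et al. (1995) and Reiß and Selk (2017) treat monotone boundaries when observations accumulate along the whole boundary. Kneip et al. (2015) study mean envelopment scores in that setting. The lower bound of Chen et al. (2023) concerns a smooth frontier at a point. We know of no earlier minimax rate for the shift under shape constraints alone.

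Several of our tools have a history. The residual confidence region is of the kind used by Nemirovski (2000) and Davies et al. (2009). Shape-restricted confidence bands were constructed by Dümbgen (2003) and Datta et al. (2024), and our passage from local averages to pointwise bounds follows an idea in Dümbgen et al. (2004). Our volume bound for concave functions is a functional counterpart of Theorem 4.2 of Arya et al. (2022), whose polarity idea we use. Moment matching and polynomial approximation go back to Lepski et al. (1999) and, for positivity testing, to Juditsky and Nemirovski (2002). We use Chebyshev extrapolation as Wu and Yang (2019) do for support sizes.

Section 2 describes the model and the estimator, Section 3 gives the theory, and Section 4 concludes. Proofs are in the supplementary materials.

## 2. FRONTIER ESTIMATION UNDER SHAPE CONSTRAINTS ALONE

### 2.1. The model

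Let $\Theta=[1,2]^p$ and $L=\log n$. We write $|S|$ for the Lebesgue measure of a set and $\|\cdot\|_q$ for the $L_q(\Theta)$ norm. The observations are i.i.d. and satisfy
$$Y_i=\rho(\mathbf X_i)R_i,\qquad 0\le R_i\le1,\qquad E(R_i\mid\mathbf X_i)=\mu .\tag{2.1}$$
The conditional law of $R_i$ may otherwise depend on $\mathbf X_i$, and it need not have a density.

The class $\mathcal F$ is one of four cones of functions from $[0,\infty)^p$ to $[0,\infty)$:

- $\mathcal F^{\rm Conc}$, the concave functions;
- $\mathcal F^{\rm S}$ (for $p=1$), the increasing functions that are convex on $[0,x^*]$ and concave on $[x^*,\infty)$ for some $x^*\in[0,\infty]$;
- $\mathcal F^{\rm AddIn}$, the sums $\sum_jf_j(x_j)$ of increasing functions;
- $\mathcal F^{\rm In}$, the functions that increase in each coordinate.

Monotonicity is understood weakly. A nonnegative concave function on the orthant is automatically increasing.

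### 2.2. The estimation procedure

Suppose that a bound $\rho\le B$ on $\Theta$ is known. A *window* is an intersection of $2p$ half-spaces, each open or closed. Let $N(S)$ be the number of $\mathbf X_i$ in $S$.

In the first step, form the set $\mathcal C_n$ of all $f\in\mathcal F$ with $f\le B$ on $\Theta$ and
$$\Big|\sum_{i:\mathbf X_i\in S}\{Y_i-f(\mathbf X_i)\}\Big|\le B(p+1)\sqrt{N(S)\log(n+1)}\quad\text{for every window }S .$$

In the second step, select the member of $\mathcal C_n$ that needs the smallest shift to envelop the data:
$$\hat\mu=\max\Big\{u\in\{\tfrac1n,\tfrac2n,\dots,1\}:\ \text{some }f\in\mathcal C_n\text{ has }f(\mathbf X_i)\ge uY_i\text{ for all }i\Big\}.$$
Let $\hat m$ be a corresponding $f$, and put $\hat\rho=\hat m/\hat\mu$. If there is no feasible pair, set $\hat\mu=1$ and $\hat m\equiv1$.

Selecting the fit and the shift together prevents one poorly determined fitted value from driving the shift. The procedure uses only $\mathcal F$ and $B$.

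## 3. THEORY

### 3.1. General assumptions

Fix $B\ge4$, $c_0\in(0,1]$ and $\beta,\kappa\ge0$ with $\beta+\kappa>0$.

**Assumption A1.** Model (2.1) holds, and $\mathbf X$ has a density on $\Theta$ with values in $[1/B,B]$.

**Assumption A2.** $\rho\in\mathcal F$, and $1\le\rho\le B$ on $\Theta$.

**Assumption A3.** For every $t\in(0,1]$, the set
$$G_t=\{\mathbf x\in\Theta:P(R\ge1-t\mid\mathbf X=\mathbf x)\ge c_0t^\kappa\}$$
satisfies $|G_t|\ge c_0t^\beta$.

Thus $\beta$ measures how localized the nearly efficient firms may be, and $\kappa$ measures how rare they may be where they occur. The sets $G_t$ are unknown. Assumption A2.2 of Chen et al. (2023) implies A3 with $(\beta,\kappa)=(0,2)$. We also consider a purely marginal condition, with $\beta>0$.

**Assumption A3\*.** $P(R\ge1-t)\ge c_0t^\beta$ for every $t\in(0,1]$.

Let $\Psi$ be the class of models satisfying A1–A3, and define
$$\mathcal R_n(\mu)=\inf_{\tilde\mu}\sup_\Psi E|\tilde\mu-\mu|,\qquad\mathcal R_n(\rho)=\inf_{\tilde\rho}\sup_\Psi E\|\tilde\rho-\rho\|_1 .$$
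Put $\bar\beta=\min(\beta,p)$ for the concave class and $\bar\beta=\beta$ otherwise. The rates involve the following exponents.

| $\mathcal F$ | $a$ | $b$ | $d=2+a+\bar\beta/b$ |
|---|---|---|---|
| $\mathcal F^{\rm Conc}$ | $p/2$ | $2$ | $2+\{p+\min(\beta,p)\}/2$ |
| $\mathcal F^{\rm S}$ | $1/2$ | $1$ | $5/2+\beta$ |
| $\mathcal F^{\rm AddIn}$ | $1$ | $1$ | $3+\beta$ |
| $\mathcal F^{\rm In}$ | $p$ | $1/p$ | $2+p+p\beta$ |

We call the concave class with $\beta\ge p$ the *saturated case*. All results hold for sufficiently large $n$, with positive constants $c,C$ depending only on $p,B,c_0,\beta,\kappa$.

### 3.2. Rates of convergence

**THEOREM 3.1.** *For each of the four classes, uniformly over models satisfying A1–A3,*
$$E|\hat\mu-\mu|+E\|\hat\rho-\rho\|_1\le C\big\{(L/n)^{1/d}+n^{-1/(\beta+\kappa)}\big\},\qquad E\|\hat m-m\|_1\le C(L/n)^{1/(2+a)} .$$

The proof shows that $\mathcal C_n$ determines $m$ to within $O(t)$ outside a set of measure $O(\{L/(nt^{2+a})\}^b)$. The first term is the value of $t$ at which this set becomes too small to contain $G_t$. The second is the value at which the sample starts to contain a firm within $t$ of full efficiency. For concave frontiers the exceptional set disappears once $t\ge C(L/n)^{1/(p+2)}$, which explains the saturation.

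### 3.3. Minimax lower bounds

**THEOREM 3.2.** *Suppose that $c_0$ is at most a positive constant depending only on $p,\beta,\kappa$. For each of the four classes,*
$$\min\{\mathcal R_n(\mu),\mathcal R_n(\rho)\}\ge c\big\{r_n+n^{-1/(\beta+\kappa)}\big\}.$$
*Here $r_n=n^{-1/d}$ in the saturated case, and otherwise*
$$r_n=\begin{cases}(L/n)^{1/d},&\kappa>2,\\ (nL^{3+2a})^{-1/d},&\kappa\le2.\end{cases}$$

For small $c_0$, the minimax exponent is therefore always $1/\max(d,\beta+\kappa)$. Whenever $\beta>0$ we have $d>2+a$, so the shift is polynomially harder than the shape. For $\kappa>2$, outside the saturated case, $\hat\mu$ and $\hat\rho$ are minimax up to a constant factor.

**COROLLARY 3.1.** *If A3 is replaced by A3\*, Theorems 3.1 and 3.2 hold with $\kappa=0$.*

Taking $\beta=2$ gives the table in Section 1. The least favourable efficiency distributions for $\kappa=0$ have atoms. For $\kappa\ge1$ they have uniformly bounded densities, so the polynomial loss is not caused by atoms.

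### 3.4. The logarithmic factor when $\kappa\le2$

For $\kappa\le2$ the two bounds differ by a power of $L$. In the following cases the lower bound has the correct power.

**THEOREM 3.3.** *Let $\kappa\le2$, and let $\mathcal F$ be $\mathcal F^{\rm In}$, $\mathcal F^{\rm S}$, or $\mathcal F^{\rm Conc}$ with $\beta<p$. Under A1–A3,*
$$\mathcal R_n(\mu)\le C(\log\log n)^5\,(nL^{3+2a})^{-1/d}.$$
*If $\beta>0$, the same bound holds for $\mathcal R_n(\rho)$.*

The logarithm thus moves from the numerator to the denominator at $\kappa=2$, the tail exponent of Chen et al. (2023). About $t^{-2}$ observations are needed to learn a local mean to within $t$. Such a group is expected to contain at least a constant number of nearly efficient firms precisely when $\kappa\le2$, and evidence can then be pooled across groups.

The estimator in Theorem 3.3 uses the constants in A3. A logarithmic gap remains in the saturated case, and for the additive class with $p\ge2$ and $\kappa\le2$.

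### 3.5. A comparison with NP2S

Our lower bounds do not conflict with the NP2S limit theorems, which fix a smooth frontier. The least favourable frontiers here are infinitely differentiable but change with $n$.

Without smoothness, the practical NP2S shift $\{\max_iY_i/\hat m_{\rm LS}(X_i)\}^{-1}$, based on isotone least squares, can be inconsistent. Let $X$ be uniform on $[1,2]$ and let $R$ be independent and uniform on $[0,1]$. Let $\rho$ jump from $1$ to $4$ at $3/2$. With probability bounded away from zero, the first output to the right of the jump is at least $3$ and the next four are at most $1/4$. The max–min formula then bounds the fitted value at that first point by $1$. The estimate of $\mu=1/2$ is consequently at most $1/3$, even after trimming the ends of $\Theta$. Theorem 3.1 gives the rate $(L/n)^{1/3}$ for $\hat\mu$ in this example.

## 4. CONCLUSION

Constant mean efficiency allows efficient firms in one region to locate the whole frontier. Under shape constraints alone, this extrapolation has a polynomial cost. We have determined its exponent for four classes and attained it without a bandwidth. Open questions include the two remaining logarithmic gaps, the effect of outliers, and a less conservative calibration of $\mathcal C_n$ for practical use.

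# Supplementary Materials

## S1. PROOFS

Let $\nu$ be the law of $\mathbf X$, let $\mathbf 1=(1,\dots,1)$, and let $\mathbf z=\frac32\mathbf 1$. Numbered constants are fixed, while $c$ and $C$ may change. Assumption A3 with $t=1/2$ gives $\mu\ge c$.

By Sauer's lemma, windows cut at most $(k+1)^{2p(p+1)}$ subsets from any $k$ points. Hoeffding's inequality, conditionally on the inputs, therefore gives $P(m\notin\mathcal C_n)\le2n^{-2}$. The relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) give, with probability at least $1-n^{-2}$,
$$|N(S)/n-\nu(S)|\le C\big\{\sqrt{\nu(S)L/n}+L/n\big\}\quad\text{for all windows }S.\tag{S1}$$
Let $\mathcal E$ be the event that $m\in\mathcal C_n$ and (S1) holds. On $\mathcal E$, every $g=f-m$ with $f\in\mathcal C_n$ satisfies
$$\Big|\sum_{\mathbf X_i\in S}g(\mathbf X_i)\Big|\le C\sqrt{N(S)L}\quad\text{for all windows }S.\tag{S2}$$
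For $t\le1$, put $v_t=C_1L/(nt^2)$ with $C_1\ge1$ large. A window $S\subset\Theta$ with $|S|\ge v_t$ has $N(S)\ge n|S|/(2B)$ by (S1). Hence, by (S2),
$$\text{every such window contains a point with }g<t\text{ and a point with }g>-t.\tag{S3}$$

**LEMMA S1.** *For each $t\in(0,1]$ there is a nonrandom set $\mathcal B_t\subset\Theta$ with*
$$|\mathcal B_t|\le C\{L/(nt^{2+a})\}^b$$
*such that, on $\mathcal E$, every $f\in\mathcal C_n$ satisfies $|f-m|\le C_2t$ on $\Theta\setminus\mathcal B_t$. For the concave class, $\mathcal B_t$ is empty if $t^{p+2}\ge CL/n$.*

*Proof.* Write $v=v_t$, so the required bound is $C(v/t^a)^b$. Taking $C_2\ge4B$, we may assume $t\le1/4$. We may also assume $v\le t^a$, since otherwise $\mathcal B_t=\Theta$ works.

*Increasing functions.* Let $\mathcal J(h,t)$ consist of those $\mathbf x\in\Theta$ for which one of $\mathbf x\pm h\mathbf 1$ lies outside $\Theta$, or $m(\mathbf x+h\mathbf 1)-m(\mathbf x-h\mathbf 1)>t$. The integral of this difference over $[1+h,2-h]^p$ is at most $2pBh$. Therefore
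$$|\mathcal J(h,t)|\le Ch/t.\tag{S4}$$
Take $h=v^{1/p}$ and $\mathcal B_t=\mathcal J(h,t)$. For $\mathbf x\notin\mathcal B_t$, (S3) gives $\mathbf y\in[\mathbf x,\mathbf x+h\mathbf 1]$ with
$$f(\mathbf x)\le f(\mathbf y)<m(\mathbf y)+t\le m(\mathbf x)+2t.$$
The cube $[\mathbf x-h\mathbf 1,\mathbf x]$ gives the lower bound.

*Additive functions.* Write $g=\sum_jg_j$ with $g_j=f_j-m_j$, normalized so that $\int_1^2g_j=p^{-1}\int_\Theta g$. Then $\|g_j\|_2\le\|g\|_2$ and $\|g_j\|_\infty\le C$.

Let $S\subset\Theta$ be a box. Applying the layer-cake formula to each monotone component writes $g1_S$ as a signed mixture, of total variation at most $C$, of indicators of sub-boxes of $S$. Thus (S1) and (S2) imply
$$\Big|\int_Sg\,d\nu\Big|\le C\big\{\sqrt{|S|L/n}+L/n\big\}.\tag{S5}$$
Put $\epsilon=(L/n)^{1/3}\le t$. Approximate $g_j$ uniformly to within $\epsilon$ by a step function $\bar g_j$ on at most $C/\epsilon$ intervals $I$. By (S5) and Cauchy–Schwarz,
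$$\Big|\int g\bar g_j\,d\nu\Big|\le C\sum_I|\bar g_j(I)|\big(\sqrt{|I|\epsilon^3}+\epsilon^3\big)\le C(\epsilon\|g\|_2+\epsilon^2).$$
Summing over $j$ gives $\|g\|_2^2\le C(\epsilon\|g\|_2+\epsilon^2)$, so $\|g\|_2\le Ct$.

Now let $S=\{\mathbf x\in\Theta:x_j\in I\}$ with $|I|=v$. By (S5),
$$\Big|\int_Sg_j\,d\nu\Big|\le Cvt+Bv\sum_{k\ne j}\|g_k\|_1\le Cvt .$$
Hence each $g_j$ satisfies the univariate form of (S3), with $Ct$ in place of $t$. Apply the argument for increasing functions to each pair $(f_j,m_j)$. The exceptional strips have total measure at most $Cv/t$.

*S-shaped functions.* Put $r=v/\sqrt t$, and let $x^*$ be an inflection point of $m$, projected onto $\Theta$. On each of $[1,x^*-r]$ and $[x^*+r,2]$, the right derivative $m'$ is monotone with values in $[0,B/r]$.

Let $\mathcal B_t$ contain the points within $9r$ of $1$, $2$ or $x^*$, and the other points $x$ for which $m'$ varies by more than $t/v$ on $[x-8v,x+8v]$. By Fubini's theorem the latter have measure at most $16v(2B/r)(v/t)=32Br$. So $|\mathcal B_t|\le Cv/\sqrt t$.

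For $x\notin\mathcal B_t$, let $\ell$ be a tangent to $m$ at $x$, and put $\tilde g=f-\ell$. Then $|m-\ell|\le8t$ on $[x-8v,x+8v]$. By (S3), on each subinterval of length $v$ the function $\tilde g$ takes a value below $9t$ and a value above $-9t$. We claim that
$$|f-\ell|\le45t\quad\text{on }[x-3v,x+3v].\tag{S6}$$
Fix $y$ in this interval. Replacing $\tilde g(y+\cdot)$ by $-\tilde g(y-\cdot)$ if necessary, assume that $\tilde g$ has an inflection point $y^*\le y$. Choose $y_1\in[y+v,y+2v]$ with $\tilde g(y_1)<9t$ and $y_2\in[y+3v,y+4v]$ with $\tilde g(y_2)>-9t$. Extrapolating the chord through these points gives $\tilde g(y)\le45t$.

There is also a point $y_0\in[\max(y^*,y-v),y]$ with $\tilde g(y_0)\ge-45t$. This is immediate if $y^*\le y-v$. Otherwise take $y_0=y^*$ and extrapolate in the same way from the convex side. Concavity between $y_0$ and a suitable point of $[y,y+v]$ gives $\tilde g(y)\ge-45t$. This proves (S6).

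*Concave functions.* A supergradient $\mathbf s$ of $f$ at $\mathbf x\in\Theta$ has nonnegative coordinates, and $\sum_js_j\le\mathbf s\cdot\mathbf x\le f(\mathbf x)-f(\mathbf 0)\le B$. Thus $f$ and $m$ are $B$-Lipschitz on $\Theta$.

Let $\bar m$ be the infimum of the tangent planes of $m$ at points of $\Theta$. Put $\Theta_t=[1+t,2-t]^p$ and $\varphi=\operatorname{dist}(\cdot,\Theta_t)-\bar m$. This function is convex and $(B+1)$-Lipschitz on $\mathbb R^p$. For $\mathbf x\in\Theta_t$ define
$$M(\mathbf x)=\{\mathbf u:\varphi(\mathbf x+\mathbf u)+\varphi(\mathbf x-\mathbf u)-2\varphi(\mathbf x)\le t\}.$$
This symmetric convex set contains the ball of radius $t/(2B+2)$. Moreover, $\mathbf x+M(\mathbf x)\subset\Theta$, and $0\le\ell-m\le t$ on that set for any tangent plane $\ell$ of $m$ at $\mathbf x$. We show that
$$|\{\mathbf x\in\Theta_t:|M(\mathbf x)|\le w\}|\le Cw^2/t^p\quad\text{for all }w>0.\tag{S7}$$

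Consider the approximate subdifferential
$$\Delta(\mathbf x)=\{\mathbf s:\varphi(\mathbf y)\ge\varphi(\mathbf x)+\mathbf s\cdot(\mathbf y-\mathbf x)-t\ \text{ for all }\mathbf y\},$$
a closed convex subset of the ball of radius $B+1$. For each $\mathbf u$ on the boundary of $M(\mathbf x)$, there are $\mathbf s,\mathbf s'\in\Delta(\mathbf x)$ with $(\mathbf s-\mathbf s')\cdot\mathbf u\ge t/2$. To see this, subtract a tangent plane so that $\varphi\ge\varphi(\mathbf x)=0$ and $\mathbf 0\in\Delta(\mathbf x)$. By symmetry assume $\varphi(\mathbf x+\mathbf u)\ge t/2$. Then $\varphi(\mathbf x+\lambda\mathbf u)\ge(\lambda-1)t/2$ for all real $\lambda$. By the Hahn–Banach theorem, this minorant extends to an affine minorant on $\mathbb R^p$. Its slope $\mathbf s$ belongs to $\Delta(\mathbf x)$ and has $\mathbf s\cdot\mathbf u=t/2$.

In particular, $\Delta(\mathbf x)$ has interior points. John's theorem gives a centred ellipsoid $\Gamma$ with $\mathbf s_0+\Gamma\subset\Delta(\mathbf x)\subset\mathbf s_0+p\Gamma$. The width bound just proved implies $\{t/(4p)\}\Gamma^\circ\subset M(\mathbf x)$, where $\Gamma^\circ$ is the polar ellipsoid. Since $|\Gamma||\Gamma^\circ|$ depends only on $p$, the condition $|M(\mathbf x)|\le w$ forces $|\Gamma|\ge ct^p/w$.

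Put $S(\mathbf s)=\{\mathbf y\in\mathbb R^p:\mathbf s\in\Delta(\mathbf y)\}$. Let $\mathbf s\in\mathbf s_0+\Gamma/2$, $\mathbf e\in\Gamma/2$ and $\mathbf y\in S(\mathbf s)$. Adding the inequalities that express $\mathbf s+\mathbf e\in\Delta(\mathbf x)$ and $\mathbf s\in\Delta(\mathbf y)$ gives $\mathbf e\cdot(\mathbf y-\mathbf x)\le2t$. Hence
$$S(\mathbf s)\subset\mathbf x+4t\Gamma^\circ\subset\mathbf x+16pM(\mathbf x).$$
Let $\Sigma$ be the set of $\mathbf s$ of norm at most $B+1$ with $|S(\mathbf s)|\le(16p)^pw$. Every $\mathbf x$ counted in (S7) has $|\Delta(\mathbf x)\cap\Sigma|\ge ct^p/w$. On the other hand,
$$\int|\Delta(\mathbf x)\cap\Sigma|\,d\mathbf x=\int_\Sigma|S(\mathbf s)|\,d\mathbf s\le Cw .$$
This proves (S7).

The map $\mathbf x\mapsto\mathbf x^t=\mathbf x+2t(\mathbf z-\mathbf x)$ sends $\Theta$ onto $\Theta_t$. Let $\mathcal B_t=\{\mathbf x:|M(\mathbf x^t)|\le C'v\}$, with $C'$ large. By (S7) its measure is at most $Cv^2/t^p$, and it is empty if $v\le ct^p$.

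For $\mathbf x\notin\mathcal B_t$, John's theorem gives a centred parallelepiped $\Pi\subset M(\mathbf x^t)$ with $|\Pi|\ge4^pv$. Identify $\mathbf x^t+\Pi$ with $[-1,1]^p$, and let $\ell$ be tangent to $m$ at $\mathbf x^t$. By (S3), on each subcube of side $1/2$ the concave function $\tilde g=f-\ell$ takes a value below $t$ and a value above $-2t$.

Choose a point of the second kind in each corner subcube. Their convex hull contains $[-1/2,1/2]^p$, so $\tilde g>-2t$ there. Choose $\mathbf y\in[-1/4,1/4]^p$ with $\tilde g(\mathbf y)<t$. Then $\tilde g(\mathbf 0)\le2\tilde g(\mathbf y)-\tilde g(2\mathbf y)<4t$. Since $\tilde g(\mathbf u)\le2\tilde g(\mathbf 0)-\tilde g(-\mathbf u)$, we obtain
$$|f-\ell|\le10t\quad\text{on }\mathbf x^t+\Pi/2.\tag{S8}$$
The Lipschitz property transfers the bound on $f-m$ from $\mathbf x^t$ to $\mathbf x$. □

**Proof of Theorem 3.1:**

For $C(L/n)^{1/d}\le t\le1$, Lemma S1 gives $|\mathcal B_t|\le c_0t^\beta/(2B)$. In the saturated case this follows from its last assertion. Therefore
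$$P(R\ge1-t,\ \mathbf X\notin\mathcal B_t)\ge ct^{\beta+\kappa}.\tag{S9}$$
On $\mathcal E$ the pair $(\lfloor n\mu\rfloor/n,m)$ is feasible, so $\hat\mu\ge\mu-1/n$. If, in addition, observation $i$ belongs to the event in (S9), then
$$\hat\mu(1-t)\rho(\mathbf X_i)\le\hat m(\mathbf X_i)\le\mu\rho(\mathbf X_i)+C_2t,$$
so $\hat\mu\le\mu+(C_2+1)t$. It follows that
$$P\{\mathcal E,\ \hat\mu-\mu>(C_2+1)t\}\le\exp(-cnt^{\beta+\kappa}).$$
Integrating over $t$ gives the bound for $\hat\mu$.

Since $b(2+a)>1$, on $\mathcal E$ we also have
$$\sup_{f\in\mathcal C_n}\|f-m\|_1\le C_2\int_0^1|\mathcal B_t|\,dt\le C(L/n)^{1/(2+a)}.\tag{S10}$$
On the same event, $\|\hat\rho-\rho\|_1\le C(\|\hat m-m\|_1+|\hat\mu-\mu|)$. Finally, $P(\mathcal E^c)\le3n^{-2}$ and $\hat\rho\le Bn$ on $\Theta$, so $\mathcal E^c$ contributes $O(1/n)$. □

**Proof of Theorem 3.2:**

We take $\mathbf X$ uniform throughout. Given $\tilde\rho$, clipped to $[1,B]$, the estimator $\bar Y/\int_\Theta\tilde\rho$ of $\mu$ has risk at most $C(E\|\tilde\rho-\rho\|_1+n^{-1/2})$. As $d>2$, it suffices to treat $\mu$. Below, $t$ tends to zero polynomially in $n$.

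*Step 1: conditional laws.* Let $U\in[0,1]$ satisfy $P(U\ge1-u)=u^\kappa$ for $0<u\le1$. Let $H$ and $J$ be the laws of $(1-t)U$ and $1-t+tU$. Let $\Lambda$ be uniform on $[0,1/2]$, and let $\mu_0\ge1/8$ be the mean of $(H+\Lambda)/2$.

Take signed measures $\Lambda_1,\Lambda_2$ with affine densities on $[0,1/2]$. The first has mass zero and first moment $\mu_0$. The second has the same mass and first moment as $J$. Both densities are bounded by an absolute constant. Define
$$P_{e,\xi}=(H+\Lambda)/2+e\Lambda_1+\xi(J-\Lambda_2).$$
For a small absolute constant $c_1$ and $|e|\le c_1$, $0\le\xi\le c_1$, this is a probability measure with mean $\mu_0(1+e)$, and
$$P_{e,\xi}\ge H/2+\Lambda/4+\xi J.\tag{S11}$$
It is supported on $[0,1]$, and on $[0,1-t]$ if $\xi=0$. Put $\xi_*=c_1t^\kappa$. By (S11),
$$P_{e,\xi}([1-u,1])\ge cu^\kappa\quad\text{for }2t\le u\le1,\text{ and for all }u\in(0,1]\text{ if }\xi=\xi_*.\tag{S12}$$

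*Step 2: the term $n^{-1/(\beta+\kappa)}$.* Let $Y=2V$, where $V\mid\mathbf X\sim P_{0,\xi(\mathbf X)}$. The choice $\xi\equiv0$ gives a model in $\Psi$ with $\rho=2(1-t)$ and $\mu=\mu_0/(1-t)$. By (S12), the choice $\xi=\xi_*1_Z$ with $|Z|=t^\beta$ gives a model in $\Psi$ with $\rho=2$ and $\mu=\mu_0$. The total variation distance between the two sample laws is at most $Cnt^{\beta+\kappa}$. Le Cam's two-point bound applies with $t=cn^{-1/(\beta+\kappa)}$.

*Step 3: frontiers.* Let $t\le A\le t\lceil L\rceil^2$. We define a base frontier $\rho_0$, a region $Z$ and a cell width $h$. The constant $C_3$ is large and depends only on $p$.

For the concave class, take
$$\rho_0(\mathbf x)=\tfrac52+\epsilon_p\Big\{\sum_j(x_j-\tfrac32)-\sqrt{\tau^2+\|\mathbf x-\mathbf z\|^2}\Big\},$$
with $\epsilon_p$ small enough that $\rho_0(\mathbf 0)\ge0$ and $2\le\rho_0\le3$ on $\Theta$. This function is increasing and concave. On the cube $Z$ of side $\tau$ centred at $\mathbf z$, its Hessian is at most $-(c/\tau)I$. Use cubic cells of side $h=C_3\sqrt{\tau A}$. If $\beta<p$, set $\tau=t^{\beta/p}/4$, so that $h/\tau\to0$. In the saturated case set $A=t$ and $\tau=C_3^2t$, so that $Z$ is a single cell.

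For the other classes, take $\tau=t^\beta/4$ and
$$\rho_0(\mathbf x)=2+\{1+e^{-\sigma(\mathbf x)/\tau}\}^{-1},\qquad Z=\{\mathbf x\in\Theta:\tau\le\sigma(\mathbf x)\le2\tau\},$$
with the following choices:

- For $\mathcal F^{\rm In}$, let $\sigma=\sum_j(x_j-3/2)$ and use cubes of side $h=C_3\tau A$.
- For $\mathcal F^{\rm AddIn}$, let $\sigma=x_1-3/2$ and use strips of width $h=C_3\tau A$ in $x_1$.
- For $\mathcal F^{\rm S}$, let $\sigma=x-3/2$ and use intervals of length $h=C_3\tau\sqrt A$.

On $Z$, the first derivative of $\rho_0$ with respect to $\sigma$ is at least $c/\tau$, and the second is at most $-c/\tau^2$.

In every case $Z$ contains disjoint cells $Q_1,\dots,Q_K$ of common volume $v$, with
$$v\asymp A^at^{\bar\beta/b},\qquad ct^{\bar\beta}\le Kv\le1/2.\tag{S13}$$
Outside the saturated case, $K\to\infty$.

Let $\phi_k\in[0,1]$ be rescaled copies of a smooth bump, supported in $Q_k$ and equal to one on a fixed fraction of it. For strips they depend on $x_1$ only. If $e=\sum_k\eta_k\phi_k$ with $|\eta_k|\le A$, the first and second derivatives of $\rho_0e$ are bounded by $CA/h$ and $CA/h^2$. For large $C_3$, it follows that $\rho_0(1+e)\in\mathcal F$.

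*Step 4: two families of models.* Given pairs $(\eta_k,\xi_k)\in[-t,A]\times[0,c_1]$, let $\xi(\mathbf x)=\xi_k$ on $Q_k$ and $\xi(\mathbf x)=\xi_*$ outside the cells. Generate
$$Y=\rho_0(\mathbf X)V,\qquad V\mid\mathbf X\sim P_{e(\mathbf X),\xi(\mathbf X)} .$$

A configuration has *type 0* if each pair has $\eta_k\ge0$ or equals $(-t,0)$. Take $\rho=\rho_0(1+e)$. Then $R=V/(1+e)\le1$ and $\mu=\mu_0$. Outside the cells $R=V$, so (S12) gives A3.

A configuration has *type 1* if at least $K/20$ pairs equal $(-t,\xi_*)$. Take $\rho=\rho_0(1+e)/(1-t)$. Then $R=V(1-t)/(1+e)\le1$ and $\mu=\mu_0(1-t)$. In those cells, $R=V$ wherever $\phi_k=1$. This set has measure at least $ct^\beta$, which gives A3 at levels $u\le2t$. Outside the cells $R=(1-t)V$, which gives A3 at levels $u\ge2t$.

The constants in these verifications depend only on $p,\beta,\kappa$, and $1\le\rho\le4$ on $\Theta$. Both types therefore belong to $\Psi$ for small $c_0$. Their mean efficiencies differ by at least $t/8$.

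In the saturated case, compare $(0,\xi_*)$ with $(-t,\xi_*)$ in the single cell. By (S11), the $\chi^2$ divergence for one observation is at most $Cvt^2\le Ct^{p+2}$. Taking $t=cn^{-1/(p+2)}$ completes this case, which we now exclude.

*Step 5: a mixture bound.* Put $D=\lceil L\rceil$. Draw the pairs independently from $\pi_0$ or from $\pi_1$, where these priors agree on polynomials of total degree at most $D$. We use two settings. In the first, $\xi=\bar\xi:=\xi_*$ under both priors. In the second, $0\le\xi\le\bar\xi:=t^2$.

Condition on the inputs, and consider a cell with $N$ observations. Relative to $P_{0,\bar\xi}^{\otimes N}$, its likelihood is $\prod_i(1+W_i)$, with each $W_i$ affine in $(\eta,\xi)$. Under the reference law the $W_i$ are independent and centred. By (S11),
$$EW_i^2\le C\{A^2+(\xi-\bar\xi)^2/\bar\xi\}\le CA^2 .$$
Expand the product over subsets of observations. Subsets of size at most $D$ cancel between the two mixtures, and terms belonging to different subsets are orthogonal. The squared $L_2$ distance between the mixture likelihoods is thus at most $4\sum_{j>D}\binom Nj(CA^2)^j$.

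Since $E\binom Nj\le(nv)^j/j!$, the expectation of this bound is at most $e^{-4D}$ provided that
$$nvA^2\le c_2D\tag{S14}$$
for a small constant $c_2$. Given the inputs, the cells are independent. The two mixtures of sample laws therefore have total variation distance at most $Ke^{-2D}$. This tends to zero, because $K\le1/v\le n$ for the choices below.

Suppose also that $\pi_0$ produces only type 0, and that $\pi_1\{(-t,\xi_*)\}\ge1/10$. Then $\pi_1$ produces type 1 with probability tending to one. Le Cam's bound for the two mixtures gives $\mathcal R_n(\mu)\ge ct$.

*Step 6: the priors.* Let $x_i=A\{1-\cos(i\pi/D)\}/2$ for $0\le i\le D$. Lagrange extrapolation gives weights $\lambda_i$ such that $q(-t)=\sum_i\lambda_iq(x_i)$ for all polynomials of degree at most $D$. Their signs alternate. With $T_D$ the Chebyshev polynomial, it follows that
$$\sum_i|\lambda_i|=T_D(1+2t/A)\le\exp\big(2D\sqrt{t/A}\big).\tag{S15}$$

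For $\kappa\le2$, take $A=tD^2$ and $\xi=\xi_*$. Let the laws of $\eta$ be
$$\pi_0\propto\sum_i\lambda_i^+\delta_{x_i},\qquad\pi_1\propto\delta_{-t}+\sum_i\lambda_i^-\delta_{x_i}.$$
The normalizing constants coincide, and the first $D$ moments agree. By (S15), $\pi_1\{-t\}\ge e^{-2}>1/10$. By (S13), condition (S14) holds for $t=c(nL^{3+2a})^{-1/d}$.

For $\kappa>2$, take $t=c(L/n)^{1/d}$ and $A=C't$. Choose $C'$ so large that (S15) is at most $t^{-(\kappa-2)/2}$ for large $n$. Then choose $c$ so small that (S14) holds.

Let $l_j$ be the Lagrange basis at the Chebyshev extremal points $y_0,\dots,y_D$ of $[0,t^2]$, and put $\omega_j=l_j(\xi_*)-l_j(0)$. The Lebesgue constant of these nodes is $O(\log D)$. Markov's inequality for polynomial derivatives therefore gives
$$\sum_j|\omega_j|\le CD^3\xi_*/t^2\le CD^3t^{\kappa-2}.$$
The signed measure $\gamma=\sum_{i,j}\lambda_i\omega_j\delta_{(x_i,y_j)}$ has mass zero and total variation $o(1)$. For every polynomial $q$ of total degree at most $D$,
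$$q(-t,\xi_*)-q(-t,0)=\int q\,d\gamma .$$
Hence $\pi_0\propto\delta_{(-t,0)}+\gamma^+$ and $\pi_1\propto\delta_{(-t,\xi_*)}+\gamma^-$ meet all the requirements of Step 5. □

**Proof of Corollary 3.1:**

Under A3\*, we still have $\mu\ge c$, and the left side of (S9) is at least $c_0t^\beta-B|\mathcal B_t|\ge c_0t^\beta/2$. The upper bound uses A3 nowhere else. Conversely, A3 with $\kappa=0$ implies A3\* with constant $c_0^2/B$, so the lower bound carries over. □

**Proof of Theorem 3.3:**

At the cost of constants, assume that there are three independent samples of size $n$. Construct $\mathcal C_n$ from the first, and condition on this sample, assuming $\mathcal E$. Fix $\tilde m\in\mathcal C_n$. If any construction below fails, the estimators are set to one.

Define $t$ and $A$ by
$$\theta:=t/A=(\log L)^5/L^2,\qquad nA^{2+a}t^{\beta/b}=C_4L .$$
Then $t\le C(\log L)^5(nL^{3+2a})^{-1/d}$ and $L^{-C}\le nt^d=o(1)$. For large $C_4$, Lemma S1 gives
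$$|\mathcal B_A|\le c_0t^\beta/8,\qquad|\mathcal B_t|\le L^Ct^\beta .$$

*Step 1: cells.* From $\mathcal C_n$ we construct disjoint sets $Q_k\subset\Theta$, disjoint sets $Q_k^+\subset\Theta$, and functions $g_k:Q_k\cup Q_k^+\to[0,B]$. All these sets have volume in $[w,2w]$, where $L^{-C}\le nt^2w\le1$. They have two properties.

(P1) For all $f\in\mathcal C_n$, $\mathbf x\in Q_k$ and $\mathbf y\in Q_k^+$,
$$(f-g_k)(\mathbf x)\le(f-g_k)(\mathbf y)+C_5t,\qquad|(f-g_k)(\mathbf y)|\le C_5A .$$

(P2) Outside a set $\mathcal B'$ of measure at most $c_0t^\beta/2$, each $\mathbf x\in\Theta$ lies in some $Q_k$ with
$$(m-g_k)(\mathbf y)\le(m-g_k)(\mathbf x)+C_5t\quad\text{for all }\mathbf y\in Q_k^+ .$$

For $\mathcal F^{\rm In}$, use a grid of cubes $Q$ of side $h\asymp t^{1+\beta}$. By (S4) we can arrange $|\mathcal J(2h,t)|\le c_0t^\beta/4$. Put $w=h^p$ and $Q^+=Q+h\mathbf 1$. Keep $Q$ if $Q^+\subset\Theta$ and (P1) holds with some constant $g\in[0,B]$. Let
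$$\mathcal B'=\mathcal J(2h,t)\cup\mathcal B_A\cup(\mathcal B_A-2h\mathbf 1).$$
If $\mathbf x\in Q\setminus\mathcal B'$, then $Q^+\subset[\mathbf x,\mathbf x+2h\mathbf 1]\subset\Theta$. Monotonicity and Lemma S1 show that $g=m(\mathbf x)$ satisfies (P1), so $Q$ is kept. Property (P2) holds for any constant $g$, because $\mathbf x\notin\mathcal J(2h,t)$.

For $\mathcal F^{\rm S}$, use a grid of intervals $Q$ of length $w=\theta v_A$, with $Q^+$ the next interval. Let $g$ be the affine interpolant of $\tilde m$ at the left endpoint of $Q$ and at the point $v_A$ to its right. Keep $Q$ if both points lie in $\Theta$ and (P1) holds. Take $\mathcal B'=\mathcal B_A$.

If $x\in Q\setminus\mathcal B_A$, apply (S6) at level $A$. As $f-\ell$ is convex and then concave, its difference quotients on $[x-v_A,x+v_A]$ are at least $-90A/v_A$. Also, $g-\ell$ has absolute slope at most $90A/v_A$ and is bounded by $45A$ on $Q\cup Q^+$. Hence $Q$ is kept for a suitable $C_5$. Property (P2) follows because $m-\ell$ has absolute slope at most $A/v_A$ there.

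For $\mathcal F^{\rm Conc}$, put $g_k=\tilde m$, $w=\theta^{2p}v_A$ and $\mathcal B'=\mathcal B_A$. Define a pseudometric on $\Theta$ by
$$\varrho(\mathbf x,\mathbf y)=\sup_{f\in\mathcal C_n}|(f-\tilde m)(\mathbf x)-(f-\tilde m)(\mathbf y)|.$$
For $\mathbf x\notin\mathcal B_A$, take $\Pi$ and $\ell$ from (S8) at level $A$. Since $\mathbf x^t=(1-\theta)\mathbf x+\theta\mathbf x^A$, the set $\mathbf x^t+\theta\Pi/2$ lies in $\Theta$. By (S8) and the Lipschitz property, $|f-\ell|\le CA$ on this set. Concavity then bounds the oscillation of $f-\ell$ on $\mathbf x^t+\theta^2\Pi/2$ by $C\theta A=Ct$. Also $\varrho(\mathbf x,\mathbf x^t)\le Ct$. Thus the closed $\varrho$-ball of radius $C_6t$ about $\mathbf x$ has volume at least $w$.

Call $\mathbf x$ admissible if this ball has volume at least $w$ and $\sup_{f\in\mathcal C_n}|(f-\tilde m)(\mathbf x)|\le2C_2A$. Every point outside $\mathcal B_A$ is admissible. Choose a maximal family of admissible points with mutual distances greater than $2C_6t$. Assign every point within $2C_6t$ of the family to a nearest member. Each resulting region has volume at least $w$ and $\varrho$-diameter at most $4C_6t$. Cut the regions into pieces $Q_k=Q_k^+$ of volume in $[w,2w]$. Both properties follow.

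*Step 2: reduction to signs.* Put $K_0=t^\beta/w$. In all three cases $d>2+\beta$, so $K_0\ge nt^{2+\beta}\ge n^c$. Call $k$ *active* if
$$\sup_{f,f'\in\mathcal C_n}|f(\mathbf y)-f'(\mathbf y)|>2C_2t\quad\text{for every }\mathbf y\in Q_k^+ .$$
For active $k$ we have $Q_k^+\subset\mathcal B_t$. The number of active indices is therefore at most a deterministic bound $K_1=L^CK_0$.

For each multiple $u$ of $t$ in $(0,1]$, use the second sample to compute
$$\zeta_k=\max\{uY_i-g_k(\mathbf X_i):\mathbf X_i\in Q_k\},$$
with $\max\emptyset=-\infty$. *Retain* the active indices with $\zeta_k\ge-2C_5A$. For these, define
$$\alpha_k=E\{Y-g_k(\mathbf X)\mid\mathbf X\in Q_k^+\}-\zeta_k+C_5t ,$$
where the expectation is over a new observation. By (P1), $\alpha_k\le4C_5A$. If $u\le\mu$, then $uY_i\le m(\mathbf X_i)$, and (P1) gives $\alpha_k\ge0$.

Now put $C_7=2C_5+2C_2+2$, and suppose that
$$\mu+C_7t\le u\le\mu+(C_7+1)t.\tag{S16}$$
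The same argument gives $\alpha_k\ge-Ct$. Call $k$ *marked* if $Q_k$ contains a second-sample observation with $\mathbf X_i\notin\mathcal B'$ and $R_i\ge1-t$. Such an observation satisfies $uY_i\ge m(\mathbf X_i)+(C_7-1)t$. Properties (P1) and (P2) give two possibilities:

- If $k$ is inactive, then $\sup_{f\in\mathcal C_n}f(\mathbf X_i)\le m(\mathbf X_i)+(2C_5+2C_2)t<uY_i$.
- If $k$ is active, then it is retained and $\alpha_k\le-t$.

Since $\kappa\le2$ and $nt^2w\le1$, index $k$ is marked with probability at least $cnt^2|(Q_k\cap G_t)\setminus\mathcal B'|$. These probabilities sum to at least $cnt^{2+\beta}\ge K_0L^{-C}$. Occupancy indicators are negatively associated and obey Chernoff's bound (Dubhashi and Ranjan, 1998). With probability $1-O(n^{-2})$, there are thus at least $K_0L^{-C}$ marked indices.

*Step 3: pooling.* For a small constant $\epsilon>0$, put $D=\lfloor\epsilon L/\log L\rfloor$ and
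$$q(x)=T_D\{1-x/(2C_5A)\}^2=\prod_{j=1}^{2D}(1-x/z_j).$$
The zeros satisfy $z_j\ge cA/D^2\ge t/L$. The polynomial is nonnegative everywhere and at most one on $[0,4C_5A]$. For $x\le-t$,
$$q(x)\ge\tfrac14\exp(cD\sqrt\theta)\ge\tfrac14\exp\{c\epsilon(\log L)^{3/2}\},$$
which exceeds every fixed power of $L$. Summing over retained indices, we have $\sum_kq(\alpha_k)\le K_1$ when $u\le\mu$. Under (S16), on the event just described, either some marked index is inactive or $\sum_kq(\alpha_k)\ge4K_1$.

With probability $1-O(n^{-2})$, every $Q_k^+$ contains at least $nw/(2B)$ observations from the third sample. Condition on the second sample and on these cell memberships. Split the observations in each retained $Q_k^+$ into $2D$ groups of size at least $L^{-C}t^{-2}$. The group means give independent unbiased estimators $\hat\alpha_{kj}$ of $\alpha_k$. Therefore
$$\hat q_k=\prod_{j=1}^{2D}(1-\hat\alpha_{kj}/z_j)$$
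is unbiased for $q(\alpha_k)$, and these variables are independent over $k$.

Suppose that $u\le\mu$ or (S16) holds, so that $|\alpha_k|\le CA$. For each fixed $r\ge2$ and large $n$, every factor of $\hat q_k$ has $L_r$ norm at most $L^C$, with $C$ independent of $r$ and $\epsilon$. For small $\epsilon$, this gives
$$(E|\hat q_k|^r)^{1/r}\le L^{2CD}\le n^{2C\epsilon}\le K_0^{1/4}.$$
The Marcinkiewicz–Zygmund and Markov inequalities yield
$$P\Big\{\Big|\sum_k\{\hat q_k-q(\alpha_k)\}\Big|>K_1\Big\}\le C_rK_0^{-r/4}\le n^{-3}$$
when $r$ is large enough.

Reject $u$ if $\sum_k\hat q_k>2K_1$, or if some second-sample observation has $uY_i>\sup_{f\in\mathcal C_n}f(\mathbf X_i)$. Let $\tilde\mu$ be the smallest rejected value, or one if there is none. With probability $1-O(n^{-2})$, no $u\le\mu$ is rejected and every grid value satisfying (S16) is rejected. On this event $\mu\le\tilde\mu\le\mu+(C_7+1)t$, which proves the bound for $\mu$.

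If $\beta>0$, the right side of (S10) is $o(t)$. The estimator $\tilde\rho=\tilde m/\tilde\mu$ is bounded by $B/t$ on $\Theta$, so it has $L_1$ risk $O(t)$. □
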